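# Asymptotic normality, uniformly in the loss, of nonparametric M-estimators for mixing functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhang (2009) proved asymptotic normality of a kernel M-estimator with one fixed convex loss for α-mixing functional data. Under moment, small ball and smoothness conditions of the same kind, we prove a Gaussian limit theorem that holds uniformly over infinite-dimensional classes of convex losses. No condition links the mixing rate to the bandwidth. For bounded scores and the usual bound on joint small ball probabilities, the rate $\alpha(k)=o(k^{-2})$ suffices. Within a convex class of bounded scores with a common target, a loss selected from the data attains the smallest asymptotic variance in the class. For kernels of bounded variation and regular bandwidths, a series condition on the mixing rate gives an almost sure invariance principle and a law of the iterated logarithm, again uniformly in the loss. Counterexamples show that both mixing conditions are sharp.

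## 1. Introduction

Kernel smoothing is a standard way to predict a real response from a time series of curves; see Ferraty and Vieu (2006). Let $\{X_i,Y_i\}$ be stationary, with $Y_i$ real and $X_i$ in a normed space $\mathcal H$ with distance $d$. The Nadaraya–Watson estimator averages the responses whose covariates lie near a given $x$. Masry (2005) proved its asymptotic normality under α-mixing.

Averages are vulnerable to outliers, so the square loss is often replaced by another convex loss. Its derivative $\psi$, the score, is nondecreasing. Given a kernel $K$ and a bandwidth $h_n$, the M-estimator $m_n(x,\psi)$ is any point such that
$$\theta\mapsto\sum_{i=1}^nK\big(d(x,X_i)/h_n\big)\,\psi(Y_i-\theta)$$
is nonnegative to its left and nonpositive to its right. Every minimizer of the weighted loss has this property. If there is no such point, we set $m_n(x,\psi)=0$.

For a fixed $\psi$, asymptotic normality under α-mixing is Theorem 3 of Chen and Zhang (2009); see also Attouch et al. (2010). That theorem needs a polynomial mixing rate and a second condition tying the rate to the bandwidth. Attouch et al. (2019) treat ergodic data with an estimated scale. For real density estimators, weak mixing conditions were obtained by Bosq et al. (1999) and El Machkouri (2011). The latter needs $\sum k\alpha(k)<\infty$ and only the minimal bandwidth condition.

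The almost sure rates that we know of for mixing functional data carry a factor $(\log n)^{1/2}$; see Attouch et al. (2012), Amiri and Thiam (2013) and, for recent work, Matsuoka and Torrent (2026). Amiri and Thiam point out the difficulty of reaching the iterated logarithm. For independent data, laws of the iterated logarithm and Gaussian approximations of local empirical processes are due to Härdle (1984), Horváth and Yandell (1988), Einmahl and Mason (1997) and Arcones (1997). For the ordinary empirical process of dependent data, see Dedecker et al. (2013) and Rio (2017).

The best loss depends on the unknown error law, so one would like to choose it from the data. This idea appears in Jaeckel (1971) for location, Linton and Xiao (2007) for kernel regression, and Feng et al. (2024) for convex losses in linear models. A limit theorem for one fixed $\psi$ does not justify such a choice.

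We therefore study $m_n(x,\psi)$ as a process in $\psi$. Under the assumptions of Section 2, Theorem 1 gives its Gaussian limit, with a mixing condition weaker than the one Chen and Zhang need for a single loss. Theorem 2 applies this to the choice of a bounded score. Theorem 3 is the almost sure version, under further conditions on the kernel, bandwidth and mixing rate. Theorem 4 shows that the mixing conditions are sharp.

The proofs combine adaptive truncation, as in Ossiander (1987), with the random signs used by Rio (2017, Chapter 7), Rio's (1995) coupling, and Zaitsev's (1987) Gaussian approximation as used by Einmahl and Mason. We add a chaining measure that accounts for repeated visits to a small ball, and an encoding that extends Rio's coupling to vectors.

Section 2 states the results and Section 3 proves them. Section 4 gives infinite-dimensional examples. Quoted tools are collected in the Appendix.

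## 2. Assumptions and main results

Let $\alpha(k)$ be the supremum of $|P(AB)-P(A)P(B)|$ over all $j$, all events $A$ determined by the observations up to time $j$, and all events $B$ determined by those from time $j+k$ on. Fix $x$ and put
$$D_i=d(x,X_i),\quad F(h)=P(D_1\le h),\quad \phi_n=F(h_n),\quad \Delta_{ni}=K(D_i/h_n).$$
Let $\Psi$ be a class of nondecreasing functions. Each $\psi\in\Psi$ has a real target $m(x,\psi)$, identified by H5 below. Write
$$g_{\psi,t}(y)=\psi(y-m(x,\psi)-t),\qquad g_\psi=g_{\psi,0}.$$
The norm $\|v\|_V$ is $\sup|v|$ plus the total variation of $v$. The letters $c,C$ denote positive constants.

**H1.** $K$ is bounded, nonnegative and zero outside $[0,1]$. Moreover $F(0)=0$, $h_n\to0$, $n\phi_n\to\infty$ and $E\Delta_{n1}\ge c\phi_n$.

**H2.** There are a Borel function $\Gamma\ge1$ and $t_0>0$ such that $\|g_{\psi,t}/\Gamma\|_V\le C$ for $\psi\in\Psi$ and $|t|\le t_0$.

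**H3.** Put $G_i=\Gamma(Y_i)1\{D_i\le h\}$. For some $r\in(2,\infty]$, $\kappa\in(0,1]$ and all small $h$,
$$\|G_1\|_r\le CF(h)^{1/r},\qquad \sup_{k\ge1}EG_1G_{1+k}\le CF(h)^{1+\kappa}.$$

**H4.** As $z\to x$ and $t\to0$, uniformly in $\psi,\psi'\in\Psi$,
$$E[g_\psi(Y_1)g_{\psi'}(Y_1)\mid X_1=z]\to\Sigma(\psi,\psi'),\qquad E[(g_{\psi,t}-g_\psi)^2(Y_1)\mid X_1=z]\to0.$$

**H5.** There are numbers $\lambda(\psi)\in[c,C]$ and $\mu_n(\psi)$, with $\sup_\psi|\mu_n(\psi)|\to0$, such that for every $\delta_n\to0$, uniformly in $\psi$ and $|t|\le\delta_n$,
$$E[\Delta_{n1}g_{\psi,\mu_n(\psi)+t}(Y_1)]/E\Delta_{n1}=-\lambda(\psi)t+o\big(|t|+(n\phi_n)^{-1/2}\big).$$

**H6.** $k\alpha(k)^\gamma\to0$, where $1/\gamma=1/\kappa+1/(1-2/r)$.

The last two assumptions serve only for almost sure statements.

**H7.** $K$ has bounded variation and $F$ is continuous near $0$. For $n\le n'$, $\phi_{n'}\le C\phi_n$ and $n\phi_n\le Cn'\phi_{n'}$. Also $n\phi_n/\log\log n\to\infty$ and, if $r<\infty$, $\sum_n\phi_n(n\phi_n\log\log n)^{-r/2}<\infty$.

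**H8.** $k\alpha(k)^\gamma\le\eta(k)$ for a nonincreasing sequence $\eta$ with
$$\sum_{k\ge3}\frac{\eta(k)}{k\log\log k}<\infty.\tag{2.1}$$

**Remark 1.** With $\Gamma=1$, H2 admits every uniformly bounded class of scores. With $\Gamma(y)=1+|y|$ and bounded targets, it admits least squares together with all Huber scores.

Arbitrary monotone scores under an envelope are also covered. Suppose $|g_{\psi,t}|\le\Gamma_0$, where $\Gamma_0\ge1$ is first nonincreasing and then nondecreasing, and satisfies H3. Take $\Gamma=\Gamma_0^{1+\epsilon}$. Each set $\{2^k\le\Gamma_0<2^{k+1}\}$ consists of at most two intervals and contributes $O(2^{-k\epsilon})$ to $\|g_{\psi,t}/\Gamma\|_V$, so H2 holds. By Hölder's inequality, $\Gamma$ satisfies H3 with parameters tending to $(r,\kappa)$ as $\epsilon\to0$. Hence H6 and H8 hold for small $\epsilon$ if $\alpha(k)=O(k^{-a})$ with $a>1/\gamma$.

H5 holds for all bandwidths if $E[g_{\psi,t}(Y_1)\mid X_1=z]$ tends to $0$, and its $t$-derivative to $-\lambda(\psi)$, uniformly in $\psi$ as $(z,t)\to(x,0)$. One takes for $\mu_n(\psi)$ the root of $t\mapsto E\Delta_{n1}g_{\psi,t}(Y_1)$.

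Put $a_n=n^{1/2}E\Delta_{n1}/(E\Delta_{n1}^2)^{1/2}$, which has order $(n\phi_n)^{1/2}$, and
$$T_n(\psi)=a_n\lambda(\psi)\{m_n(x,\psi)-m(x,\psi)-\mu_n(\psi)\}.$$
Let $\sigma^2(\psi)=\Sigma(\psi,\psi)$ and $\varrho^2(\psi,\psi')=\sigma^2(\psi)-2\Sigma(\psi,\psi')+\sigma^2(\psi')$. Outer probability is used where measurability is not guaranteed.

**Theorem 1.** *Under H1–H6, $T_n$ converges weakly in $\ell^\infty(\Psi)$ to a centered Gaussian process $Z$ with covariance $\Sigma$ and $\varrho$-uniformly continuous paths. In particular, $T_n(\hat\psi_n)\xrightarrow{d}N(0,\sigma^2(\psi_0))$ for any data-dependent $\hat\psi_n\in\Psi$ and fixed $\psi_0\in\Psi$ with $\varrho(\hat\psi_n,\psi_0)\to0$ in probability.*

**Remark 2.** Theorem 3 of Chen and Zhang concerns $\Psi=\{\psi\}$ and $\kappa=1$. Their A6 implies $\alpha(k)=O(k^{-a})$ for some $a>(2r-2)/(r-2)=1/\gamma$, so Remark 1 applies with $\Gamma_0=1+\max_\pm|g_{\psi,\pm t_0}|$. Their block condition on $v_n$ and their factorization of $F$ are not needed.

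Two differences should be noted. First, we bound cross moments of the envelope, whereas their A4(iii) concerns the score. For bounded scores this is no restriction. Second, their A4(i) gives H5 with their bias term when $(n\phi_n)^{1/2}\sup_{d(z,x)\le h_n}|m(z)-m(x)|=O(1)$, where $m$ is their regression function. That term is only a first-order approximation, and for larger bandwidths we use the exact centering of Remark 1.

To select a loss, put $t_n=(\sum_i\Delta_{ni})^{-1/2}$, $\hat e_i=Y_i-m_n(x,\psi)$ and
$$\hat\sigma^2(\psi)=\frac{\sum_i\Delta_{ni}\psi^2(\hat e_i)}{\sum_i\Delta_{ni}},\qquad \hat\lambda(\psi)=\frac{\sum_i\Delta_{ni}\{\psi(\hat e_i+t_n)-\psi(\hat e_i-t_n)\}}{2t_n\sum_i\Delta_{ni}}.$$

**Theorem 2.** *Assume H1–H6 with $\Gamma=1$. Let $\Psi$ be convex, and let $m(x,\psi)=m(x)$ for all $\psi$. If $\hat\psi_n$ minimizes $\hat\sigma^2/\hat\lambda^2$ over $\Psi$ to within $1/n$, then*
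$$a_n\{m_n(x,\hat\psi_n)-m(x)-\mu_n(\hat\psi_n)\}\xrightarrow{d}N(0,v^*),\qquad v^*=\inf_{\psi\in\Psi}\frac{\sigma^2(\psi)}{\lambda^2(\psi)}.$$

**Theorem 3.** *Assume H1–H5, H7 and H8. On an extension of the probability space there are jointly Gaussian copies $Z_n$ of $Z$ with*
$$EZ_n(\psi)Z_{n'}(\psi')=\Sigma(\psi,\psi')\Big(\frac n{n'}\Big)^{1/2}\frac{E\Delta_{n1}\Delta_{n'1}}{(E\Delta_{n1}^2E\Delta_{n'1}^2)^{1/2}},\qquad n\le n',$$
*such that*
$$\sup_{\psi\in\Psi}|T_n(\psi)-Z_n(\psi)|=o\big((\log\log n)^{1/2}\big)\quad a.s.\tag{2.2}$$
*For each $\psi_0\in\Psi$, almost surely,*
$$\limsup_n\frac{\pm T_n(\psi_0)}{(2\log\log n)^{1/2}}=\sigma(\psi_0),\qquad \limsup_n\frac{\sup_\psi|T_n(\psi)|}{(2\log\log n)^{1/2}}=\sup_\psi\sigma(\psi).\tag{2.3}$$

**Theorem 4.** *Fix $r$ and $\kappa$. Let $K=1_{[0,1]}$, and let $\Psi=\{\psi\}$ consist of the least squares score if $r<\infty$ and of a Huber score if $r=\infty$. For each of the following statements there are a stationary process and bandwidths that satisfy it together with H1–H5, H7 and $\sigma(\psi)=1$.*

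*(a) $k\alpha(k)^\gamma=O(1)$, and $T_n(\psi)$ does not converge in law to $N(0,1)$.*

*(b) For a prescribed positive nonincreasing $\eta$ violating (2.1), $k\alpha(k)^\gamma=o(\eta(k))$ and $T_n(\psi)\xrightarrow{d}N(0,1)$, but $\limsup_n|T_n(\psi)|/(\log\log n)^{1/2}=\infty$ a.s.*

**Remark 3.** Take bounded scores, $\kappa=1$ and $\alpha(k)=O(k^{-2}(\log k)^{-a})$. Under the other assumptions, normality is guaranteed exactly when $a>0$, and the law of the iterated logarithm exactly when $a>2$.

Theorem 3 also gives strong consistency. For regular bandwidths, the growth it requires is $n\phi_n/\log\log n\to\infty$ if $r=\infty$, and $n\phi_n\ge(\log n)^{2/(r-2)}$ suffices otherwise. Theorem 2 of Chen and Zhang requires at least $n\phi_n^2/\log^2n\to\infty$.

## 3. Proofs of the main results

We attach to each observation an infinite supply of independent uniform variables. This does not change $\alpha(k)$. Note that H8 implies H6. Two regimes are treated together.

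- **(W)** H1–H6 hold, $n\to\infty$, $h=h_n$ and $\Lambda=1$.
- **(S)** The assumptions of Theorem 3 hold, $n=2^j\to\infty$, $h=\max_{n'>n/2}h_{n'}$ and $\Lambda=\log j$.

In both regimes put
$$\phi=F(h),\qquad s=(n\phi)^{1/2},\qquad b=s\Lambda^{1/2},\qquad \beta=b/\Lambda.$$
Then $\beta\to\infty$. In (S), $\phi\asymp\phi_{n'}$ for $n/2<n'\le n$.

H3 gives $EG_1\le EG_1^2\le C\phi$. Let $f,f'$ be functions of one observation with $|f|,|f'|\le G$, and put $q=(1-2/r)/\kappa$. By H3, H6 and Davydov's inequality,
$$|\mathrm{Cov}(f_1,f'_{1+k})|\le C\min\{\phi^{1+\kappa},\phi^{2/r}\alpha(k)^{1-2/r}\},\qquad \alpha(k)^{1-2/r}=o(k^{-1-q}).\tag{3.1}$$
Splitting at $k=w\phi^{-\kappa}$ bounds the sum over $k$ by $Cw\phi+o(\phi)w^{-q}$ for every fixed $w>0$. Hence
$$\sum_{k\ge1}\sup_{f,f'}|\mathrm{Cov}(f_1,f'_{1+k})|=o(\phi).\tag{3.2}$$

Given a block length $\ell$, put $N=n/\ell$. A *spaced family* consists of at most $N$ blocks of consecutive indices, separated by gaps of at least $\ell$. The blocks have a common length of at most $J\ell$, with $J$ fixed. Let $\Xi_i$ be the sum of $G_k+EG_k$ over block $i$.

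**Lemma 1.** *There are a power of two $\ell=o(n)$ and numbers $\omega\to0$, summable over $j$ in (S), such that $N\alpha(\ell)\le\omega$. For fixed $J,\tau,\epsilon>0$, large $n$ and every spaced family,*
$$NE[\Xi_1^2;\Xi_1>\tau\beta]\le\omega^{1/2}\beta^2,\qquad NE[\Xi_1\min(\Xi_1/\beta,1)^3]\le Cb,\tag{3.3}$$
$$P\Big(\max_i\Xi_i+\sum_i\Xi_i1\{\Xi_i>\tau\beta\}>\epsilon b\Big)\le C\omega.\tag{3.4}$$

**Proof.** Put $p=2/(1-\gamma)\in(2,4]$. For $k>1$, interpolate between $\|G_1G_k\|_1\le C\phi^{1+\kappa}$ and $\|G_1G_k\|_{r/2}\le C\phi^{2/r}$, with weight $\gamma/\kappa$ on the first. This gives $\|G_1G_k\|_{p/2}\le C\phi$.

Write $\Xi_1=G^*+R$, where $G^*$ is the largest $G_k$ in the block. Since $(\sum G_k-G^*)^2\le\sum_{k\ne k'}G_kG_{k'}$, we have $\|R\|_p\le C\ell\phi^{1/2}$.

In (W), let $\eta(k)=\sup_{k'\ge k}k'\alpha(k')^\gamma$. In both regimes set
$$\omega_0=\eta\big(\lceil n^{(p-2)/(4p-4)}\rceil\big)/\Lambda+(\log n)^{-2},\qquad \omega=\omega_0+n\phi b^{-r},$$
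omitting the last term if $r=\infty$. In (S), each term is summable by H7 and H8, and is nonincreasing in $j$ up to a constant factor. Thus $\omega=O(1/j)$. In both regimes, therefore, $\omega\Lambda^a\to0$ for every $a$.

Let $\ell$ be the least power of two with $\ell^{p-1}\ge\omega_0n^{p/2-1}\Lambda^{p/2}$. Then $\ell=n^{(p-2)/(2p-2)+o(1)}$, so $\eta(\ell)\le\Lambda\omega_0$ for large $n$. As $1/\gamma=p/(p-2)$,
$$N\alpha(\ell)\le n(\Lambda\omega_0)^{p/(p-2)}\ell^{-(2p-2)/(p-2)}\le\omega_0.$$

We also have $NE(R/b)^p\le C\omega$. If $r<\infty$ then $NE(G^*/b)^r\le C\omega$, and if $r=\infty$ then $G^*\le C=o(\beta)$. These bounds give $NP(\Xi_1>\epsilon b/2)\le C\omega$. They also bound the first expression in (3.3) by $C\omega\Lambda^a\beta^2$ for some $a$, which proves the first inequality.

Since $y\min(y,1)^3\le\min(y^2,y^p)$, the second expression in (3.3) is at most $C\beta(n\phi/\beta^2+\omega\Lambda^p)\le Cb$.

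Finally, the probability that two of the $\Xi_i$ exceed $\tau\beta$ is at most
$$\sum_iP\Big(\max_{i'<i}\Xi_{i'}>\tau\beta,\ \Xi_i>\tau\beta\Big)\le\{NP(\Xi_1>\tau\beta)\}^2+N\alpha(\ell)\le C\omega.$$
Outside this event the variable in (3.4) is at most $2\max_i\Xi_i$. □

For a sequence $U_i$, write $\langle U\rangle=\max_k|\sum_{i\le k}(U_i-EU_i)|$.

**Lemma 2.** *Let $U_i$ be a real function of block $i$ of a spaced family. If $|U_i|\le B$ and $\sum EU_i^2\le v$, then for $y>0$*
$$P(\langle U\rangle>2y)\le2\exp\{-y^2/(2v+2By)\}+4\omega B/y.\tag{3.5}$$
*If instead $|U_i|\le C_0\Xi_i$ and $\sum EU_i^2\le\delta s^2$, then for fixed $C_0,\delta,\epsilon$ and large $n$*
$$P(\langle U\rangle>\epsilon b)\le2\exp\{-\epsilon^2\Lambda/(40\delta)\}+C\omega.\tag{3.6}$$

**Proof.** Successive use of Lemma A gives independent copies $U_i^*$ with $\sum E|U_i-U_i^*|\le4B\omega$. Bernstein's maximal inequality and Markov's inequality give (3.5). For (3.6), apply (3.5) to $U_i1\{\Xi_i\le\tau\beta\}$ with $\tau=\delta/(C_0\epsilon)$ and $y=\epsilon b/4$. The discarded terms are controlled by (3.4), and their means total $o(b)$ by (3.3). □

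Call a nonnegative quantity *$\epsilon$-small* if, for large $n$, it exceeds $\epsilon b$ with outer probability at most $C\omega+e^{-\Lambda/\epsilon}$. Here $\epsilon\le1/2$, and $C$ may depend on all fixed parameters. In (W) this bound has limit at most $\epsilon$, and in (S) it is summable. A fixed positive combination of $\epsilon'$-small quantities is $\epsilon$-small once $\epsilon'$ is small enough.

Put $S_k(f)=\sum_{i\le k}(f_i-Ef_i)$. The next lemma supplies the uniformity.

**Lemma 3.** *Let $\xi$ be a real function of $X$, possibly depending on $n$. For every $\epsilon$ there is $\delta>0$ such that $\sup|S_k(f)-S_{k'}(f)|$ is $\epsilon$-small. The supremum is over $0\le k'\le k\le n$ and $f=Gv_1(\xi)v_2(Y)$ with $\|v_1\|_V,\|v_2\|_V\le1$, subject to at least one of*
$$k-k'\le\delta n,\qquad E[G^2v_1^2(\xi)]\le\delta\phi,\qquad E[G^2v_2^2(Y)]\le\delta\phi.$$

**Proof.** *Step 1: a control measure.* By the randomized probability integral transform, $\xi$ and $Y$ are a.s. nondecreasing functions of the two coordinates of a point $\zeta\in(0,1)^2$ with uniform marginals. We regard $v_1,v_2$ as functions of these coordinates, which does not increase their norms.

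Cut the indices into consecutive blocks of length $\ell$. The odd blocks and the even blocks form two spaced families. Fix one of them. Let $M_i$ be the measure that puts mass $G_k$ at $\zeta_k$ for each $k$ in block $i$. Put $A_i=M_i-EM_1$ and $\bar M_i=M_i+EM_1$, so that $\bar M_i$ has total mass $\Xi_i$. For Borel sets $O$ define
$$\nu(O)=\frac{E[G_1^2;\zeta_1\in O]}{\phi}+\sum_{k\ge1}\frac{E[G_1G_{1+k};\zeta_1\in O]}{\phi(1+k\phi^\kappa)^2}+\frac NbE\big[\bar M_1(O)\min(\Xi_1/\beta,1)^3\big].$$
Its marginals have no atoms, and its total mass is bounded by H3 and (3.3).

Suppose $|v|\le1_O$ and $\nu(O)\le C2^{-l}$. Bound the covariances at lags up to $w\phi^{-\kappa}$ from above by means of $\nu$, and the others by (3.1). For $w\ge1$ this gives $NE(\int v\,dA_1)^2\le Cs^2(w^22^{-l}+w^{-q})$. Taking $w=2^{l/(q+2)}$,
$$NE\Big(\int v\,dA_1\Big)^2\le Cs^22^{-\vartheta l},\qquad \vartheta=q/(q+2).\tag{3.7}$$

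*Step 2: rectangles.* Take nested partitions of each axis into $2^l$ intervals of equal marginal $\nu$-mass, $l\ge0$. A rectangle of level $l$ is a product, in either order, of an interval of level $l$ and an interval of level at most $l$. These rectangles form at most $2(l+1)$ partitions of the square. Those whose other side has level $0$ are called strips of level $l$.

Put $B_l=2^{-l/4}\beta$, $\chi_{il}=1\{\Xi_i\le B_l\}$ and $\iota_{il}=\chi_{il}-\chi_{i,l+1}$. For a strip $R$ of level $l$, the last term of $\nu$ gives
$$NE[\bar M_1(R)\iota_{1l}]\le Cb2^{3l/4}\nu(R)\le Cb2^{-l/4}.\tag{3.8}$$
Let $\Theta_l$ be the largest value of $\langle U\rangle$ over the following sequences:

- $U_i=A_i(R)\chi_{il}$ or $U_i=A_i(R)\iota_{il}$, with $R$ a rectangle of level $l$;
- $U_i=\iota_{il}\,EM_1(R)$, with $R$ a strip of level $l$.

With $y_l=b2^{-\vartheta l/32}$, we claim that for $l\ge1$
$$P(\Theta_l>2y_l)\le Cl2^{l/8}\big\{\exp(-c\Lambda2^{\vartheta l/16})+\omega2^{-7l/32}\big\}.\tag{3.9}$$

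Fix one of the partitions. Group its rectangles according to the strip of level $\lceil l/8\rceil$ that contains them, using the axis of their level-$l$ side. In one group, attach independent symmetric signs $\varepsilon_R$ to the rectangles and set $U_i=\chi_{il}\sum_R\varepsilon_RA_i(R)$.

Given the data, $\langle U\rangle$ is at least the largest of the corresponding quantities for single rectangles with probability at least $1/2$. To see this, flip the sign of a maximizing rectangle. Given the signs, $|U_i|\le B_l$, and $\sum EU_i^2\le Cs^22^{-\vartheta l/8}$ by (3.7). Now apply (3.5) with $y=y_l$, and sum over the groups and partitions. The same argument works with $\iota_{il}$.

For sequences of the second kind, only the strip maximizing $EM_1(R)$ matters. There $U_i\le B_l$, and $\sum EU_i^2\le Cs^22^{-l/2}$ by (3.8), so (3.5) applies again. This proves (3.9).

*Step 3: quadrants.* A quadrant $Q$ is a product of two initial subintervals of $(0,1)$, open or closed. Let $Q_l$ be obtained by rounding both sides down to level $l$. Fix $l_0$, and let $Q^\circ$ be obtained by rounding each side either up or down to level $l_0$.

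The set $Q_l\setminus Q_{l-1}$ is a disjoint union of at most $2(l+1)$ rectangles of level $l$. The same is true of $Q^\circ\setminus Q_{l_0}$ with $l=l_0$. The set $Q\setminus Q_l$ lies in two strips of level $l$. Since $\Xi_i>0$,
$$A_i(Q\setminus Q_{l_0})\chi_{il_0}=\sum_{l>l_0}A_i(Q_l\setminus Q_{l-1})\chi_{il}+\sum_{l\ge l_0}A_i(Q\setminus Q_l)\iota_{il}.$$
If $O$ lies in a strip $R$ of level $l$, then $|A_i(O)|\le\bar M_i(R)=A_i(R)+2EM_1(R)$. By (3.8), the centered partial sums of $A_i(O)\iota_{il}$ are therefore bounded by $3\Theta_l+Cb2^{-l/4}$.

Thus, for all $Q$ and $Q^\circ$, the centered partial sums of $\{A_i(Q)-A_i(Q^\circ)\}\chi_{il_0}$ are bounded by
$$C\sum_{l\ge l_0}\big(l\Theta_l+b2^{-l/4}\big).$$
The blocks with $\Xi_i>B_{l_0}$, and the last incomplete block, are controlled by (3.3) and (3.4). Summing (3.9), we find that for any $\epsilon'$ and sufficiently large $l_0$,
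$$\max_{k\le n}\sup_{Q,Q^\circ}\big|S_k\big(G(1_Q-1_{Q^\circ})(\zeta)\big)\big|\quad\text{is }\epsilon'\text{-small}.\tag{3.10}$$

*Step 4: conclusion.* Each $v_i$ is a difference of two nonincreasing functions with values in $[0,2]$. Integrating over their level sets writes $f$ as a signed mixture, of total mass at most $16$, of the functions $G1_Q(\zeta)$.

Choose a point in every interval of level $l_0$, and replace $v_1,v_2$ on that interval by their values at the point. This turns $f$ into a function $f^\circ$, and each $Q$ in the mixture into some $Q^\circ$. So (3.10) controls $S_k(f-f^\circ)$, uniformly in $f$ and in the chosen points. Fix $l_0$ accordingly.

Suppose $E[G^2v_i^2]\le\delta\phi$. In each interval of axis $i$ that contributes more than $\delta^{1/2}\phi$ to $EG^2$, choose a point where $|v_i|\le\delta^{1/4}$. In all three cases of the lemma, $|S_k(f^\circ)-S_{k'}(f^\circ)|$ is then bounded by a sum over the $4^{l_0}$ grid cells $R$. With $f_R=G1_R(\zeta)$, each term is one of
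$$\max_{|k-k'|\le\delta n}|S_k(f_R)-S_{k'}(f_R)|,\qquad 2\delta^{1/4}\max_k|S_k(f_R)|,\qquad 2\max_k|S_k(f_R)|,$$
and the last occurs only if $Ef_R^2\le\delta^{1/2}\phi$.

For the first, cover $[0,n]$ by $O(1/\delta)$ windows of length $2\delta n$. By (3.2), (3.4) and (3.6), each of the three exceeds $\epsilon''b$ with probability at most $C\delta^{-1}\exp(-c\epsilon''^2\Lambda\delta^{-1/2})+O(\omega)$, with $c,C$ independent of $\delta$. Choose $\epsilon''$ and then $\delta$ small. □

**Proof of Theorem 1.** Work in (W), and put
$$L_n(\psi,t)=(nE\Delta_{n1}^2)^{-1/2}S_n(\Delta_ng_{\psi,t}).$$
By H4, $\varrho^2$ is the uniform limit of $E[(g_\psi-g_{\psi'})^2(Y_1)\mid D_1\le h]$. The latter is a squared $L^2$ distance between $g_\psi/\Gamma$ and $g_{\psi'}/\Gamma$ for a measure of bounded mass. By H2 and Lemma C(iii), $(\Psi,\varrho)$ has metric entropy at most $C/\epsilon$.

Apply Lemma 3 with $\xi=\Delta_n$, with $v_1$ a multiple of the identity clipped to $[0,\sup K]$, and with $v_2$ a multiple of a difference of scores divided by $\Gamma$. It shows that $L_n(\cdot,0)$ is asymptotically $\varrho$-equicontinuous, and that for every $\delta_n\to0$
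$$\sup_{\psi,\,|t|\le\delta_n}|L_n(\psi,t)-L_n(\psi,0)|=o_P(1).\tag{3.11}$$

Consider a finite linear combination of the $L_n(\psi,0)$. Use blocks of length $(J-1)\ell$ and gaps of length $\ell$. By (3.2), the gaps and the leftover indices contribute variance at most $C/J+o(1)$. Since $N\alpha(\ell)\to0$, Lemma C(ii) lets us treat the blocks as independent. They satisfy Lindeberg's condition by (3.3). By (3.2) and H4, their total variance tends to $1-1/J$ times the variance prescribed by $\Sigma$. Letting $J\to\infty$ gives finite-dimensional convergence. With equicontinuity and total boundedness, $L_n(\cdot,0)$ converges weakly to $Z$.

The function
$$\Phi_n(\psi,u)=(nE\Delta_{n1}^2)^{-1/2}\sum_{i\le n}\Delta_{ni}\,g_{\psi,\,\mu_n(\psi)+u/(a_n\lambda(\psi))}(Y_i)$$
is nonincreasing in $u$. By H5 and (3.11), uniformly in $\psi$ and bounded $u$,
$$\Phi_n(\psi,u)=L_n(\psi,0)-u+o_P(1).\tag{3.12}$$
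Now $\sup_\psi|L_n(\psi,0)|=O_P(1)$. So with probability tending to one, for all $\psi$, $\Phi_n(\psi,\cdot)$ is positive at $L_n(\psi,0)-\epsilon$ and negative at $L_n(\psi,0)+\epsilon$. Hence $\sup_\psi|T_n(\psi)-L_n(\psi,0)|=o_P(1)$. The assertion about $\hat\psi_n$ follows from equicontinuity. □

**Proof of Theorem 2.** By (3.2), $\sum_i\Delta_{ni}/(nE\Delta_{n1})\to1$ in probability. Evaluating (3.12) at $u=T_n(\psi)\pm a_n\lambda(\psi)t_n$ gives $\sup_\psi|\hat\lambda-\lambda|=o_P(1)$.

Summing Lemma 3 over $O(1/\delta)$ time windows gives $\sup_f|S_n(f)|=O_P(s)$ over its whole class of functions. The functions $g_{\psi,t}^2$ have bounded $V$-norm, so H4 gives $\sup_\psi|\hat\sigma^2-\sigma^2|=o_P(1)$. Consequently $\sigma^2(\hat\psi_n)/\lambda^2(\hat\psi_n)\to v^*$ in probability.

If $\delta_n\to0$ slowly enough, H5 gives $\lambda(\psi)=-\lim E\Delta_{n1}g_{\psi,\delta_n}(Y_1)/(\delta_nE\Delta_{n1})$. Thus $\lambda$ is affine, and the functions $\tilde\psi=\psi/\lambda(\psi)$ form a convex set. For the seminorm induced by $\Sigma$, the parallelogram law gives
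$$\|\tilde\psi-\tilde\psi'\|^2\le2(\|\tilde\psi\|^2-v^*)+2(\|\tilde\psi'\|^2-v^*).$$
Fix $\psi_\delta$ with $\|\tilde\psi_\delta\|^2\le v^*+\delta$. With probability tending to one, $\hat\psi_n/\lambda(\hat\psi_n)$ is within $2\delta^{1/2}$ of $\tilde\psi_\delta$. By Lemma 3,
$$L_n(\hat\psi_n,0)/\lambda(\hat\psi_n)-L_n(\psi_\delta,0)/\lambda(\psi_\delta)$$
tends to zero in probability as $n\to\infty$ and then $\delta\to0$. The second term is asymptotically $N(0,\|\tilde\psi_\delta\|^2)$. Since $T_n-L_n(\cdot,0)\to0$ uniformly in probability, the theorem follows. □

**Proof of Theorem 3.** Work in (S). Put $V_i=F(D_i)$. Then $P(V_i\le u)=u$ for small $u$, and $\{V_i\le\phi\}=\{D_i\le h\}$ a.s. Define
$$S(k,u,\psi)=S_k(1\{V\le u\}g_\psi).$$
Let $W$ be the centered Gaussian process on $[0,\infty)^2\times\Psi$ with covariance $(k\wedge k')(u\wedge u')\Sigma(\psi,\psi')$. By the entropy bound and Lemma C(iv), it has a version that is uniformly continuous on bounded sets. The process $W(n\,\cdot,\phi\,\cdot,\cdot)/s$ has the law of $W$.

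For every $\epsilon$ there is $\delta$ with the following property:

**(O)** On $\{0,\dots,n\}\times[0,\phi]\times\Psi$, the oscillations of $S$ and of $W$ over $|k-k'|\le\delta n$, $|u-u'|\le\delta\phi$, $\varrho(\psi,\psi')\le\delta$ are $\epsilon$-small.

For $W$ this follows from Lemma C(iv). For $S$ it follows from Lemma 3 with $\xi=V$, from H4, and from the Hölder bound $E[G^2;u'<V\le u]\le C\delta^{1-2/r}\phi$.

*Step 1: coupling on a grid.* Fix $\epsilon$ and the corresponding $\delta$. Divide $[n/2,n]$ and $[0,\phi]$ into $N_0$ equal parts, where $N_0\ge1/\delta$ is a fixed power of two, and take a finite $\delta$-net of $\Psi$. Let $\mathbf S$ be the vector of the values $S(k,u,\psi)-S(n/2,u,\psi)$ on this grid. The corresponding vector $\mathbf W$ has covariance $s^2\Sigma_0$, with $\Sigma_0$ independent of $n$.

Let $\mathcal A_k$ be generated by the first $k$ observations and their uniform variables. We construct an $\mathcal A_n$-measurable copy $\mathbf Z$ of $\mathbf W$, independent of $\mathcal A_{n/2}$, such that $|\mathbf S-\mathbf Z|$ is $\epsilon$-small.

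First we encode vectors by real numbers. Fix $\tau\in(0,1)$ and a $\tau$-net $e_0,\dots,e_{d_0-1}$ of the unit sphere. If $(1+\tau)^k\le|z|<(1+\tau)^{k+1}$ with $k\in\mathbb Z$, and $e_i$ is nearest to $z/|z|$, put
$$\hat z=(1+\tau)^ke_i,\qquad t(z)=(1+\tau)^{k+i/d_0}.$$
Put $\hat0=0$ and $t(0)=0$. Then $|\hat z-z|\le2\tau|z|$ and $|\hat z|\le t(z)\le2|z|$. The code $t(z)$ determines $\hat z$, and distinct nonzero codes have ratio at least $(1+\tau)^{1/d_0}$. Hence
$$|\hat z-\hat z'|\le C_\tau|t(z)-t(z')|.\tag{3.13}$$

Let $J$ be a power of two. Divide $(n/2,n]$ into segments, each made of a gap of length $\ell$ followed by a block of length $(J-1)\ell$. For large $n$ the time grid points are endpoints of segments. Let $U_i$ be the contribution of block $i$ to $\mathbf S$, and put $z_i=U_i1\{\Xi_i\le\tau\beta\}$. Then $|z_i|\le C\tau\beta$ and $\sum E|U_i|^2\le Cs^2$, with $C$ independent of $J$ and $\tau$.

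Apply Lemma A to $t(z_i)$ and the σ-field $\mathcal A_k$ preceding its segment, and decode. This gives independent copies $z_i^*$ of the $\hat z_i$, jointly independent of $\mathcal A_{n/2}$. By (3.13), $\sum E|z_i^*-\hat z_i|\le C_\tau\omega\beta$. Put $\mathbf S^*=\sum(z_i^*-Ez_i^*)$. The difference $\mathbf S-\mathbf S^*$ has four parts, which we bound coordinatewise:

- the gaps, by (3.6) with variance $Cs^2/J$;
- the blocks with $\Xi_i>\tau\beta$, by (3.3) and (3.4);
- the centered sum of $z_i-\hat z_i$, by (3.5) with $v=C\tau^2s^2$ and $B=C\tau\beta$;
- the sum of $\hat z_i-z_i^*$, by Markov's inequality.

So $|\mathbf S-\mathbf S^*|$ is $\epsilon'$-small for large $J$ and small $\tau$.

By (3.2) and H4, $\sum\mathrm{Cov}(U_i)=(1-1/J)s^2\Sigma_0+o(s^2)$. By (3.3), $\sum E|\hat z_i-U_i|^2\le C\tau^2s^2+o(s^2)$. Thus $\mathrm{Cov}(\mathbf S^*)=s^2\Sigma_*$, with $\|\Sigma_*-\Sigma_0\|\le C(\tau+1/J)$ for large $n$.

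Lemma B gives a standard Gaussian vector $\mathbf N$, a function of $\mathbf S^*$ and of an unused uniform variable of observation $n$, with
$$P(|\mathbf S^*-s\Sigma_*^{1/2}\mathbf N|>\epsilon'b)\le C\exp(-c\epsilon'\Lambda/\tau).$$
Set $\mathbf Z=s\Sigma_0^{1/2}\mathbf N$. By continuity of the matrix square root and the Gaussian tail bound, $s|(\Sigma_*^{1/2}-\Sigma_0^{1/2})\mathbf N|$ is also $\epsilon'$-small for large $J$ and small $\tau$. This completes the construction.

*Step 2: joining the stages.* For each $\epsilon=1/i$, the exceptional probabilities in (O) and Step 1 are summable over $j$. Choose increasing $j_i$ so that their sum over $j\ge j_i$ is at most $2^{-i}$, and use $\epsilon=1/i$ for $j_i\le j<j_{i+1}$.

The resulting vectors $\mathbf Z_j$ are independent, and so are the $\mathbf W_j$. Using a regular conditional law of $W$ given $(\mathbf W_j)$, we can therefore realize $W$ on an extension so that $\mathbf W_j=\mathbf Z_j$ for all large $j$. By (O) and the Borel–Cantelli lemma,
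$$\sup_{n/2\le k\le n,\,u\le\phi,\,\psi}|(S-W)(k,u,\psi)-(S-W)(n/2,u,\psi)|=o(b)\quad a.s.$$
The number $\phi$ is nonincreasing in $j$, and $b$ is nondecreasing up to a constant factor. Add this estimate over the last $i$ stages, with $i$ fixed, and bound the range $k\le2^{-i}n$ by (O). Letting $i\to\infty$ gives
$$\sup_{k\le n,\,u\le\phi,\,\psi}|(S-W)(k,u,\psi)|=o(b)\quad a.s.\tag{3.14}$$

*Step 3: the estimator.* Let $n$ now be arbitrary. Almost surely $\Delta_{ni}=k_n(V_i)$, where $k_n(u)=K(F^{-1}(u)/h_n)$. This function vanishes for $u>\phi_n$, and its variation is bounded uniformly in $n$. Outside a countable set, $k_n(u)=\pi_n([u,\phi_n])$ for a signed measure $\pi_n$ of uniformly bounded variation. Hence a.s., for all large $n$ and all $\psi$,
$$L_n(\psi,0)=(nE\Delta_{n1}^2)^{-1/2}\int S(n,u,\psi)\,\pi_n(du).$$
Define $Z_n$ by the same formula with $W$ in place of $S$. It has the stated covariance, because $\int k_nk_{n'}\,du=E\Delta_{n1}\Delta_{n'1}$. By (3.14), (2.2) holds with $L_n(\cdot,0)$ in place of $T_n$.

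By scaling, $E\max_{2^{j-1}<n\le2^j}\sup_\psi|Z_n(\psi)|\le C$. Lemma C(iv) and the Borel–Cantelli lemma give the upper bounds in (2.3) for $Z_n$.

For the lower bounds take $n_k=J^k$, and split $Z_{n_k}(\psi_0)$ according to the increments of $W$ after and before time $n_{k-1}$. The first parts are independent normal variables of variance $(1-1/J)\sigma^2(\psi_0)$. The second parts are normal of variance $\sigma^2(\psi_0)/J$. The two Borel–Cantelli lemmas give the lower bound $\sigma(\psi_0)\{(1-1/J)^{1/2}-J^{-1/2}\}$. Let $J\to\infty$. Thus (2.3) holds for $Z_n$.

Finally, Lemma 3 in (S), with $\xi=V$ and $v_1$ a multiple of $k_n$, gives (3.11) with error $o((\log\log n)^{1/2})$ a.s. Since $\log\log n=o(a_n^2)$, H5 gives (3.12) with this error for $u=O((\log\log n)^{1/2})$. The sign argument in the proof of Theorem 1 gives $\sup_\psi|T_n(\psi)-L_n(\psi,0)|=o((\log\log n)^{1/2})$ a.s. This proves (2.2) and (2.3). □

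**Proof of Theorem 4.** We use rare long runs, in the spirit of the counterexamples of Doukhan et al. (1994).

For (a), put $\eta_i=1$ and $y_i=y$, a large constant. For (b), $\sum\eta(2^i)/\log i=\infty$. Choose $w_i\uparrow\infty$ with $1\le w_i\le i$, $w_{i+1}/w_i\to1$ and $\sum\eta(2^i)/(w_i^2\log i)=\infty$. Put $\eta_i=\eta(2^i)/w_i$ and $y_i=w_i\log i$.

In both cases keep only the indices $i\ge i_0$ with $\eta_i\ge i^{-2}$, where $i_0$ is large. Over these indices we still have $\sum\eta_i/y_i=\infty$. Define
$$u_i=(\eta_i2^{-i})^{1/\kappa},\qquad H_i=u_i^{-\kappa/(r-2)},\qquad p_i=(\eta_i2^{-i})^{1/\gamma},$$
with $H_i=1$ if $r=\infty$. Then $p_iH_i^2=u_i^{1+\kappa}$, and $p_iH_i^r=u_i$ if $r<\infty$. Both $u_i$ and $p_i$ at least halve at each step, and $\sum p_i\le1/2$.

*The process.* Independently for each $i$ and $t\in\mathbb Z$, start a run $[t,t+2^i)$ of type $i$ with probability $p_i2^{-i}$, and give it an independent symmetric sign. Among the runs covering a time $t$, select the one of highest type, breaking ties by the latest start. Let $U_t$ be independent uniform variables on $(0,1)$.

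- If the selected run has type $i$, put $X_t=u_i(1+U_t)/2$ and $Y_t=\pm H_i$, with the sign of the run.
- If no run covers $t$, put $X_t=U_t$ and let $Y_t$ be an independent symmetric sign.

Take $\mathcal H=\mathbb R$ and $x=0$. If $r<\infty$, take $\psi(y)=y$ and $\Gamma(y)=1+|y|$. If $r=\infty$, clip $\psi$ at $\pm3$ and take $\Gamma=1$. In both cases the estimator is the mean of the responses with $X_t\le h_n$, whenever there are any.

*The assumptions.* Deleting all runs that start at times $\le0$ changes the process from time $k$ on with probability at most $\sum_{2^i>k}p_i$. Thus $\alpha(k)\le2\sum_{2^i>k}p_i$, which gives the stated mixing rates.

The function $F$ is continuous, and $h/2\le F(h)\le5h$ for $h\le1$. If $r<\infty$, then $EG_t^r\le Ch+C\sum_{u_i\le2h}p_iH_i^r\le Ch$. Given the runs, the observations are independent. So for $k\ge1$,
$$EG_tG_{t+k}\le E\{E(G_t\mid\text{runs})^2\}\le Ch^2+C\sum_{u_i\le2h}p_iH_i^2\le Ch^{1+\kappa}.$$
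This proves H3.

For $z\in(u_i/2,u_i)$ the runs contribute at most $4p_iH_i^2/u_i\to0$ to $E[Y_t^2\mid X_t=z]$. Also $E[Y_t\mid X_t]=0$. Hence H2, H4 and H5 hold with $m(x,\psi)=\mu_n=0$ and $\lambda=\sigma=1$.

Put $n_i=\lceil4^iH_i^2/(u_iy_i)\rceil$ and $h_{n_i}=u_i$. Interpolate $\log h_n$ linearly in $\log n$. Then $\log n_i\asymp i$, and $n_iu_i$ increases at least geometrically. So for large $n$, $h_n$ decreases, $nh_n$ increases and $nh_n\ge n^c$. This gives H1 and H7.

*The failure.* By the first bound in (3.1), the number of $t\le n$ with $X_t\le h_n$ has variance $O(n\phi_n)$. Along $n_i$ it is therefore a.s. asymptotic to its mean.

Let $E_i$ be the event that a run of type $i$ lies in $[1,n_i]$. These events are independent, and $P(E_i)\ge c\eta_i/y_i$. The probability that some such run meets another run of type at least $i$ is at most
$$n_ip_i2^{-i}\sum_{i'\ge i}(2^i+2^{i'})p_{i'}2^{-i'}\le Cp_i,$$
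which is summable.

A run of type $i$ that meets no such run adds $\pm2^iH_i$ to the numerator of the estimator. Given everything except the signs, the numerator then has modulus at least $2^iH_i$ with probability at least $1/2$. When this happens and the count is at most twice its mean, $|T_{n_i}(\psi)|\ge cy_i^{1/2}$.

In case (a) we obtain $\liminf_iP(|T_{n_i}(\psi)|\ge cy^{1/2})\ge c/y$, with $c$ independent of $y$. For large $y$ this exceeds the standard normal tail.

In case (b), Theorem 1 gives normality. Infinitely many $E_i$ occur a.s. By the conditional reverse Fatou lemma, $|T_{n_i}(\psi)|\ge c(w_i\log i)^{1/2}$ infinitely often with probability at least $1/2$. Since $\log\log n_i\sim\log i$, the upper limit in (b) is infinite with positive probability. Each observation eventually leaves the ball, so this is a tail event. The tail σ-field of an α-mixing sequence is trivial, so the probability is one. □

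## 4. Examples

**Example 1.** Let $\mathcal H=C[0,1]$ with the supremum norm, and let
$$X_i=B_i+\zeta_i,\qquad Y_i=m(X_i)+\varepsilon_i.$$
The $B_i$ are independent Brownian motions. The drifts $\zeta_i$ form a stationary α-mixing sequence in a bounded subset of the Cameron–Martin space. The errors are i.i.d. with a symmetric, positive, uniformly continuous density $f$. The three sequences are independent. Let $x$ lie in the Cameron–Martin space, and let $m$ be continuous at $x$.

Anderson's inequality, the Cameron–Martin formula and the Brownian small ball estimate (see Li and Shao, 2001) give
$$P(D_i\le h\mid\zeta_i)\asymp P(\|B_i\|\le h)\asymp\exp\{-\pi^2/(8h^2)\}.$$
By conditional independence, H3 holds with $\Gamma=1$, $r=\infty$ and $\kappa=1$. The law of $X_i-x$ is equivalent to Wiener measure, so $F$ is continuous. With $K=1_{[0,1]}$ and $h_n=\pi(8a\log n)^{-1/2}$, $0<a<1$, we have $\phi_n\asymp n^{-a}$. So H1 and H7 hold.

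Let $\Psi$ consist of all odd nondecreasing $\psi$ with $|\psi|\le1$ and $\psi(1)\ge c_0$, where $0<c_0<1$. The derivatives $\int f(y-u)\,d\psi(y)$ of the functions $u\mapsto E\psi(\varepsilon_1+u)$ are bounded and equicontinuous. Hence H4 and H5 hold with the centering of Remark 1 and
$$m(x,\psi)=m(x),\qquad \Sigma(\psi,\psi')=E\psi(\varepsilon_1)\psi'(\varepsilon_1),\qquad \lambda(\psi)=\int f\,d\psi\ge2c_0\min_{[-1,1]}f.$$
Theorems 1 and 2 apply if the drifts have $\alpha(k)=o(k^{-2})$. Theorem 3 applies if $\alpha(k)=O(k^{-2}(\log k)^{-2-\epsilon})$ for some $\epsilon>0$.

Suppose also that $f$ is absolutely continuous and that a positive multiple of $-f'/f$ lies in $\Psi$. This holds for Laplace and logistic errors when $c_0$ is small. The Cauchy–Schwarz inequality then gives $v^*=1/I(f)$, where $I(f)$ is the Fisher information. The selected loss thus matches the variance of the local likelihood estimator that knows $f$.

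**Example 2.** In the same model take $\psi_u(y)=u-1\{y<0\}$, with $u$ in a compact subinterval of $(0,1)$. The target is $m(x)+q_u$, where $q_u$ is the $u$-quantile of $f$, and $\lambda(\psi_u)=f(q_u)$. Under the same mixing rates, Theorems 1 and 3 approximate the whole conditional quantile process by Brownian bridges.

## Appendix

The following results are quoted without proof.

**Lemma A** (Rio, 1995; Rio, 2017, Lemma 5.2). *Let $|U|\le B$, let $\mathcal A$ be a σ-field, and let $\upsilon$ be uniform and independent of $(U,\mathcal A)$. There is a variable $U^*$, measurable with respect to $(\mathcal A,U,\upsilon)$, independent of $\mathcal A$ and distributed as $U$, such that $E|U-U^*|\le4B\alpha(\mathcal A,\sigma(U))$.*

**Lemma B** (Zaitsev, 1987, in the form (1.1) of Berthet and Mason, 2006). *Let $S$ be a finite sum of independent centered vectors in $\mathbb R^d$, each bounded in norm by $B$. For each $y>0$, $S$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that $P(|S-Z|>y)\le C_1d^2\exp\{-C_2y/(d^2B)\}$. The constants are universal.*

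**Lemma C.**

*(i) (Davydov's inequality; see Rio, 2017, Chapter 1.) For $2<r\le\infty$, $|\mathrm{Cov}(U,V)|\le8\alpha(\sigma(U),\sigma(V))^{1-2/r}\|U\|_r\|V\|_r$.*

*(ii) (Volkonskii and Rozanov, 1959.) If $V_1,\dots,V_N$ have modulus at most one and depend on successive blocks separated by at least $\ell$, then $|E\prod V_i-\prod EV_i|\le16N\alpha(\ell)$.*

*(iii) (van der Vaart and Wellner, 1996, Theorem 2.7.5.) The monotone functions from $\mathbb R$ to $[0,1]$ have metric entropy at most $C/\epsilon$ in $L^2(Q)$, uniformly over probability measures $Q$.*

*(iv) (Dudley's and Borell's inequalities; ibid., Corollary 2.2.8 and Proposition A.2.1.) Suppose the square root of the metric entropy of a centered Gaussian process $Z$ is integrable. Then $Z$ has a uniformly continuous version, $E\sup|Z|<\infty$, and its expected modulus of continuity tends to zero. Moreover $P(\sup|Z|>E\sup|Z|+y)\le2\exp\{-y^2/(2\sup\mathrm{Var}\,Z)\}$.*
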